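\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The fast approximation phase of very deep ReLU networks for individual functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Very deep ReLU networks are known to double the worst-case approximation rate on many smoothness classes. We prove that this effect occurs function by function, with no smoothness assumption. Let $f$ be any continuous function on a cube of fixed dimension that is approximated with uniform error $W^{-p+o(1)}$ by fully-connected ReLU networks with $W$ weights, depth $W^{o(1)}$, and weight magnitudes at most $\exp(W^{o(1)})$. If these networks have two or more hidden layers, all of the same width, then for every $0<\alpha\le1$ networks of depth $W^\alpha$ approximate $f$ with the exponent $(1+\alpha)p$. In particular, networks of constant width double the exponent. The factor $1+\alpha$ is optimal. If the widths are arbitrary, we obtain the exponent $(1+\alpha/3)p$, and we show that this statement fails without a bound on the weights. A smaller strict improvement holds for sparse networks of bounded depth with comparable fan-ins within each layer. The proofs convert a given shallow network into a deep one with polynomially fewer weights.
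\end{abstract}

\section{Introduction}

Most approximation results on the benefits of depth are of two kinds. Depth-separation theorems, such as that of \citet{telgarsky}, exhibit special functions that are much cheaper for deep networks than for shallow ones. Other theorems compare worst-case errors over a class of functions. For Lipschitz functions on $[0,1]^\nu$, \citet{yar18} found the complete phase diagram of this second kind. ReLU networks with $W$ weights and bounded depth attain the error $W^{-1/\nu}$, while networks of depth $W^\alpha$, $0<\alpha\le1$, attain $W^{-(1+\alpha)/\nu}$, and these exponents are optimal. The same gain has since been established for H\"older classes \citep{yz,lsyz,syz,nagler}, Sobolev and Besov classes \citep{siegel}, and classes of anisotropic and mixed smoothness \citep{yangfan}.

These results are proved one class at a time, by expanding the function in a suitable system and encoding the coefficients in the digits of the weights. They leave open what happens to a given function. It may be much easier than the worst member of any smoothness class containing it, for reasons that a shallow network can exploit but that we cannot describe. Is depth still useful then? Or are there functions for which shallow networks already attain the best possible rate?

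We answer this question for fully-connected networks whose weights are not extremely large. Whatever algebraic rate such shallow networks attain on a function, very deep networks attain a strictly better one on the same function. If the shallow networks have two or more hidden layers of equal width, the entire phase diagram carries over: depth $W^\alpha$ multiplies the exponent by at least $1+\alpha$. Thus the gain found for Lipschitz functions is the smallest gain that any function can have. For arbitrary widths we prove the factor $1+\alpha/3$, which we do not claim to be optimal.

The proofs never look at the function. They compress the network that approximates it. The closest earlier result we know is due to \citet{vys}, who addressed a question of \citet{lu17}. They approximate a network of width $H$ and depth $L$, outside a set of small measure, by a narrow network with about $H^2L^2$ weights, up to logarithmic factors. This is more than the original network has, so it cannot improve a rate. We reduce the count to about $HL^2$, in the uniform norm, by an elementary construction that pays for each unit instead of each connection. The harder case is that of unequal widths, where the number of units can itself be of order $W$. There we compute the effect of a wide layer without ever computing its individual units.

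Section \ref{sec:results} contains the statements and Section \ref{sec:disc} a discussion. The proofs occupy Sections \ref{sec:prelim}--\ref{sec:limits}.

\section{The results}\label{sec:results}

We use the network model of \citet{yar18}. A network has $\nu$ inputs, $L\ge1$ layers of hidden units, and one output unit. A hidden unit computes $(\sum_k w_kx_k+h)_+$, where $t_+=\max(t,0)$ and the $x_k$ come from the inputs or from any earlier layers. The output unit is affine. The number of the $x_k$ is the \emph{fan-in} of the unit. Both the $w_k$ and the biases $h$ count as weights. We write $U$ for the number of hidden and output units, and $\|\cdot\|_\infty$ for the uniform norm on $[0,1]^\nu$. The dimension is fixed: constants, including those in $O(\cdot)$, may depend on $\nu$.

We distinguish the following architectures.
\begin{itemize}
\item A network is \emph{fully-connected} if each unit is connected to all units of the preceding layer and to no others. Its widths $H_1,\ldots,H_L$ are arbitrary, and we set $H_0=\nu$, $H_{L+1}=1$.
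\item It is \emph{rectangular} if, in addition, $L\ge2$ and $H_1=\ldots=H_L$. It is \emph{narrow} if this common width is a constant depending only on $\nu$.
\item A network, possibly sparse and with skip connections, is \emph{regular} if for each hidden layer $\ell$ there is $g_\ell\ge1$ such that all fan-ins in this layer lie in $[g_\ell,2g_\ell]$.
\end{itemize}

We begin with compression. Let $\Phi$ be a network of depth $L$ with at most $W\ge2$ weights, all bounded in absolute value by $B\ge1$. Let $0<\epsilon<1$, and put
\begin{equation}\label{eq:Lambda}
\Lambda=L\log_2(2WB)+\log_2(1/\epsilon).
\end{equation}
Up to a constant factor, $\Lambda$ binary digits suffice to evaluate $\Phi$ with accuracy $\epsilon$. For bounded depth and polynomially bounded $B$ and $1/\epsilon$, we have $\Lambda=O(\log W)$. We call $\widetilde\Phi$ an \emph{$\epsilon$-copy} of $\Phi$ if $\|\Phi-\widetilde\Phi\|_\infty\le\epsilon$. The weights of $\widetilde\Phi$ are not restricted.

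\begin{prop}\label{prop:units}
Let $\Phi$ have an arbitrary architecture with $U$ units.
\begin{enumerate}
\item[a)] $\Phi$ has a narrow $\epsilon$-copy with $O(U\Lambda)$ weights.
\item[b)] For every integer $s\ge1$, it has an $\epsilon$-copy with $O(U^2/s+U\Lambda)$ weights and depth $O(sL\Lambda)$.
\end{enumerate}
\end{prop}

The proof, in Section \ref{sec:proofprop}, stores the pre-activations of many units as the digits of one number. Multiplying the output of a unit by a single long weight then updates all these digits at once.

A rectangular network has $U\le(L+1)\sqrt W$, so part a) replaces $W$ by roughly its square root. On the other hand, the proposition gains nothing if $U$ is comparable to $W$, as happens when a very wide layer lies between two narrow ones. The next theorem covers such networks.

\begin{theorem}\label{th:compress}
There is a constant $C$, depending only on $\nu$, with the following properties.
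\begin{enumerate}
\item[a)] (Arbitrary widths) If $\Phi$ is fully-connected, then for every integer $1\le s\le W^{1/4}$ it has an $\epsilon$-copy with at most $(W/s)\Lambda^C$ weights and depth at most $s^3\Lambda^C$. In particular, $O(W^{3/4}\Lambda^C)$ weights suffice.
\item[b)] (Regular sparse networks) If $\Phi$ is regular, then it has an $\epsilon$-copy with at most $W^{1-\gamma_L}\Lambda^{CL}$ weights, where $\gamma_L=(CL)^{-L}$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:proofmain}. Its starting point is the Chinese remainder theorem: one arithmetic operation on long integers acts independently on their residues modulo many primes. A ReLU network can multiply a long integer by a stored constant, or by a single bit, at constant cost. It can therefore evaluate many small arithmetic formulas simultaneously, one for each prime. Recovering the residues is expensive, so we add up many such integers first and decode only the sum. This gives the inputs of the layer that follows a wide layer. To apply the method we need small formulas for ReLU units. A discrepancy argument shows that a unit with $n$ inputs has a formula with about $\sqrt n$ affine leaves that is exact at all relevant points.

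We now turn to approximation rates. Consider a sequence of networks $\Phi_W$, defined for large $W$, where $\Phi_W$ has at most $W$ weights. We say that it approximates $f$ \emph{at rate $p$} if
\[
\|f-\Phi_W\|_\infty\le W^{-p+o(1)}.
\]
We call the sequence \emph{moderate} if its depths $L_W$ and weight bounds $B_W\ge1$ satisfy
\[
L_W\log_2(2B_W)=W^{o(1)}.
\]
For example, networks of bounded or polylogarithmic depth with polynomially bounded weights form a moderate sequence. Our main result is the following.

\begin{theorem}\label{th:main}
Let $f\in C([0,1]^\nu)$ be approximated at a rate $p>0$ by a moderate sequence $\Phi_W$, and let $0<\alpha\le1$.
\begin{enumerate}
\item[a)] If the $\Phi_W$ are rectangular, then $f$ is approximated at rate $(1+\alpha)p$ by networks of depth at most $W^\alpha$. The rate $2p$ is attained by narrow networks.
\item[b)] If the $\Phi_W$ are fully-connected, then $f$ is approximated at rate $(1+\alpha/3)p$ by networks of depth at most $W^\alpha$.
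\item[c)] If the $\Phi_W$ are regular and have depth at most a fixed $L$, then $f$ is approximated at rate $p/(1-\gamma_L)$ by networks of unrestricted depth.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\epsilon=W^{-p}$, so that $\Lambda=W^{o(1)}$. An $\epsilon$-copy of $\Phi_W$ approximates $f$ with error $W^{-p+o(1)}$.

In case a) we have $U\le W^{1/2+o(1)}$. Proposition \ref{prop:units}b) with $s=\lceil W^{\alpha/(1+\alpha)}\rceil$ gives a copy with $W^{1/(1+\alpha)+o(1)}$ weights and depth $W^{\alpha/(1+\alpha)+o(1)}$. Given a large budget $V$, choose $W=V^{1+\alpha-o(1)}$, with the $o(1)$ term tending to zero slowly enough that the copy has at most $V$ weights and depth at most $V^\alpha$. Its error is $V^{-(1+\alpha)p+o(1)}$. For narrow networks, use Proposition \ref{prop:units}a) instead.

In case b), apply Theorem \ref{th:compress}a) with $s=\lfloor W^{\alpha/(3+\alpha)}\rfloor$. The copy has $W^{3/(3+\alpha)+o(1)}$ weights and depth $W^{3\alpha/(3+\alpha)+o(1)}$, so we can take $W=V^{1+\alpha/3-o(1)}$. In case c), apply Theorem \ref{th:compress}b) with $W=V^{1/(1-\gamma_L)-o(1)}$.
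\end{proof}

In all our constructions the architecture of the copy depends only on the architecture of $\Phi$ and on $W,B,\epsilon,s$. Theorem \ref{th:main} therefore also holds uniformly over any class of functions for which its hypothesis holds uniformly.

Finally, we record two limits on possible improvements.

\begin{theorem}\label{th:limits}\hfill
\begin{enumerate}
\item[a)] (The factor $1+\alpha$ is optimal) There is a Lipschitz function that is approximated at rate $1/\nu$ by a moderate sequence of rectangular networks and has the following property. For every $0<\alpha\le1$, no networks of depth at most $W^\alpha$ approximate it at a rate greater than $(1+\alpha)/\nu$, whatever their architectures and weights.
\item[b)] (A bound on the weights is needed) For every $p>0$ there is a continuous function that is approximated at rate $p$ by fully-connected networks with one hidden layer and unrestricted weights, and is not approximated at a greater rate by any networks.
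\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:disc}

Theorem \ref{th:main} separates two tasks that are intertwined in the proofs for smoothness classes. One is to find an economical approximation of the function, and the other is to exploit depth. The second can be done once and for all. For example, a table lookup gives moderate rectangular networks with rate $1/\nu$ for Lipschitz functions (Section \ref{sec:limits}). Theorem \ref{th:main}a) then recovers all the exponents of \citet{yar18} for this class, at the price of a factor $W^{o(1)}$ in the error. The theorem applies equally when the shallow networks have no known structure, for instance when they result from training.

The saving is in the number of weights and operations on real numbers. Each new weight holds the digits of many old ones, so we claim no saving in bits; see \citet{maoxu} for approximation rates measured in bits. The new weights also depend discontinuously on the old ones. This is unavoidable in Proposition \ref{prop:units}, since the weights of the table lookup depend continuously on the function, while continuous assignments cannot exceed the rate $1/\nu$ on the Lipschitz ball \citep{dhm}.

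Several ingredients are borrowed. Digit extraction by networks goes back to \citet{bmm}. Packing a vector into one integer is the classical Kronecker substitution, and \citet{vys} already store the state of a layer in one number. Medians of shifted approximations are used by \citet{lsyz} and \citet{siegel}. Simultaneous computation in residues is the batching technique of homomorphic encryption \citep{sv,cheon}. Our evaluation of formulas follows their standard conversion to branching programs \citep{valiant}. Lemma \ref{lem:disc} uses the digit-by-digit rounding of \citet{lsv}, and its role is analogous to that of the probabilistic polynomials of degree about $\sqrt n$ of \citet{aw}.

We leave two questions open. First, is the rate doubled for all moderate fully-connected sequences? Our results place the guaranteed factor between $4/3$ and $2$. Second, can regularity be omitted from Theorem \ref{th:compress}b)? Our proof needs a gap in the set of fan-ins, and a general sparse network can have units at every scale of fan-in.

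\section{Preliminaries and proof of Proposition \ref{prop:units}}\label{sec:prelim}

\subsection{Preliminaries}

We freely use hidden units without activation. On a compact input set, such a unit is obtained from a ReLU unit by adding a large bias and subtracting it in the receiving units. We can thus carry values through layers and compute minima and maxima of two numbers with $O(1)$ weights. A serial computation that keeps $O(1)$ numbers at a time fits into a narrow network, with zero weights on unused connections.

\paragraph{Extracting digits.}
Let $0<\delta\le1$, and let $y\in[0,2^{i+1})$ have fractional part at most $1-\delta$. Its binary digit at position $i\ge0$ equals
\begin{equation}\label{eq:digit}
\delta^{-1}\big((y-2^i+\delta)_+-(y-2^i)_+\big).
\end{equation}
We can subtract $2^i$ times this digit and repeat. Hence the $r$ leading digits of $\lfloor y\rfloor$ are obtained with $O(r)$ weights and layers. If we need only the remainder and $O(1)$ linear combinations of the digits, constant width suffices. For integers we take $\delta=1$. Replacing $2^i$ by $2^iP$ gives long division by a fixed positive integer $P$: for integers $0\le y<2^rP$, we obtain $y\bmod P$ with $O(r)$ weights.

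\paragraph{Reduction to a grid.}
For an integer $q\ge1$, let $G=\{0,1,\ldots,2^q\}^\nu$. We say that $\mathbf j\in G$ is \emph{close} to $\mathbf x\in[0,1]^\nu$ if all coordinates of $\mathbf j-2^q\mathbf x$ lie in $[-1,1]$.

\begin{lemma}\label{lem:median}
Let $g:[0,1]^\nu\to\mathbb R$. Suppose that a network $\Psi$ with $W_1$ weights and depth $L_1$ satisfies $|\Psi(\mathbf j)-g(\mathbf x)|\le\epsilon$ whenever $\mathbf j$ is close to $\mathbf x$. Then $g$ is uniformly approximated within $\epsilon$ by a network with $O(W_1+q)$ weights and depth $O(L_1+q)$. If $\Psi$ is narrow, this network can be taken narrow.
\end{lemma}

\begin{proof}
Put $\delta=1/(2\nu+1)$. For $t=0,\ldots,2\nu$, apply digit extraction to the $\nu$ numbers $2^qx_i+t\delta$, and feed the computed integer parts into $\Psi$. For each coordinate, the fractional part exceeds $1-\delta$ for at most one $t$. So for at least $\nu+1$ values of $t$ all integer parts are computed correctly, and they form a point of $G$ close to $\mathbf x$. A majority of the $2\nu+1$ outputs are then within $\epsilon$ of $g(\mathbf x)$, and so is their median. The median requires $O(1)$ minima and maxima. For the last assertion, run the copies one after another, carrying along $\mathbf x$ and the earlier outputs.
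\end{proof}

\paragraph{Reduction to integer arithmetic.}
Let $\Phi,W,L,B,\epsilon$ be as in \eqref{eq:Lambda}, and set
\[
K=2WB,\qquad q=\lceil\log_2(2K^{L+1}/\epsilon)\rceil,\qquad b=3q.
\]
Then $b=O(\Lambda)$, $L\le b$, $W\le2^b$ and $|G|\le2^{\nu b}$.

Round every weight of $\Phi$ towards zero to a multiple of $2^{-q}$. Evaluate the resulting network at $2^{-q}\mathbf j$, rounding the output of every hidden unit down to a multiple of $2^{-q}$. We compare this computation with that of $\Phi(\mathbf x)$, where $\mathbf j$ is close to $\mathbf x$. In both, the values in layer $\ell$ are bounded in absolute value by $(WB)^\ell$, counting the output as layer $L+1$. If $e_\ell$ is the largest difference between corresponding values in layers $0,\ldots,\ell$, then
\[
e_0\le2^{-q},\qquad e_\ell\le WB\,e_{\ell-1}+2^{-q}W(WB)^{\ell-1}+2^{-q}.
\]
By induction $e_\ell\le2^{1-q}K^\ell$, so the outputs differ by at most $\epsilon$.

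Now multiply the unit values and connection weights by $2^q$, and the biases by $2^{2q}$. The rounded computation becomes
\begin{equation}\label{eq:digital}
S_u=h_u+\sum_v a_{uv}z_v,\qquad z_u=\lfloor2^{-q}(S_u)_+\rfloor.
\end{equation}
Here all quantities are integers, the values $z_v$ at the inputs are the coordinates of $\mathbf j$, and $z_u$ is not formed at the output unit. For all $u$ and all $\mathbf j\in G$,
\begin{equation}\label{eq:range}
|h_u|+\sum_v|a_{uv}|\max(1,z_v)\le2^{2q}(WB)^{L+1}<2^{b-1}.
\end{equation}
In particular, every $z_v$ has at most $b$ binary digits. Given $S_u$, we can compute $z_u$ and its digits with $O(b)$ weights.

We have shown that $|2^{-2q}S_{\rm out}(\mathbf j)-\Phi(\mathbf x)|\le\epsilon$ whenever $\mathbf j$ is close to $\mathbf x$. By Lemma \ref{lem:median}, to prove Proposition \ref{prop:units} and Theorem \ref{th:compress} it is enough to \emph{compute $S_{\rm out}$ exactly on $G$} within the stated bounds. Since $\Lambda\ge2$, constant factors can be absorbed into powers of $\Lambda$.

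\subsection{Proof of Proposition \ref{prop:units}}\label{sec:proofprop}

\paragraph{The narrow copy.}
Number the hidden and output units $1,\ldots,U$ layer by layer, and put $Q=2^b$. Let $S_u^{(t)}$ be the part of $S_u$ contributed by the bias, the inputs, and the units $1,\ldots,t$. Define
\[
A_t=\sum_{u>t}\big(S_u^{(t)}+Q/2\big)Q^{U-u}.
\]
By \eqref{eq:range}, the coefficients lie in $[0,Q)$, so they are the digits of $A_t$ in base $Q$. The number $A_0$ is an affine function of $\mathbf j$.

Since $S_t^{(t-1)}=S_t$, the leading base-$Q$ digit of $A_{t-1}$ is $S_t+Q/2$. We extract it, compute $z_t$, and form
\[
A_t=A_{t-1}-(S_t+Q/2)Q^{U-t}+z_t\sum_{u>t}a_{ut}Q^{U-u},
\]
where $a_{ut}=0$ for absent connections. The last sum is a constant and is stored in one weight. Each step takes $O(b)$ layers of constant width. The last extraction gives $S_U=S_{\rm out}$, which proves part a).

\paragraph{Copies of smaller depth.}
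We use several shorter numbers in place of one long one.

\begin{lemma}\label{lem:pack}
Let $T:\mathbb Z^n\to\mathbb Z^k$ be an affine map with integer coefficients. Suppose that its components have absolute value less than $2^{\beta-1}$ on $Y\subset\mathbb Z^n$, where $\beta\ge1$ is an integer. For every integer $s\ge1$, a network with $O(n\lceil k/s\rceil+k\beta)$ weights and depth $O(s\beta)$ computes $T$ on $Y$.
\end{lemma}

\begin{proof}
Divide the components into $\lceil k/s\rceil$ groups of at most $s$. For a group $T_0,T_1,\ldots$, one affine unit computes $\sum_i(T_i+2^{\beta-1})2^{\beta i}$. The components are recovered from its digits with $O(\beta)$ weights each. Different groups are processed in parallel.
\end{proof}

Apply the lemma to each layer of \eqref{eq:digital}, with $n\le U+\nu$ and $\beta=b$. The total number of weights is $O(U(U/s+L)+Ub)=O(U^2/s+U\Lambda)$, and the depth is $O(sL\Lambda)$. This proves part b).

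\section{Proof of Theorem \ref{th:compress}}\label{sec:proofmain}

Section \ref{sec:batch} shows how to sum many arithmetic formulas without paying for each of them. Section \ref{sec:formulas} constructs formulas for the units in \eqref{eq:digital}. Section \ref{sec:assemble} assembles the networks.

\subsection{Summing many formulas at once}\label{sec:batch}

By a \emph{formula} in $\mathbf y\in\{0,1\}^n$ we mean a binary tree whose internal nodes are labeled $+$ or $\times$ and whose leaves are affine functions of $\mathbf y$ with rational coefficients. Constants are allowed as leaves. The \emph{size} is the number of leaves. The \emph{shape} is the labeled tree without the coefficients at its leaves.

\begin{lemma}\label{lem:batch}
Suppose that $E$ formulas in $n$ variables, all of the same shape and of size $\phi$, are divided into $k$ groups. Let $m,\beta$ be positive integers with $n,k,E,m,\phi\le2^\beta$, and let $Y\subset\{0,1\}^n$. Assume that
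\begin{enumerate}
\item[(i)] all prime factors of the denominators of the coefficients are at most $2^\beta$;
\item[(ii)] at each point of $Y$ the formulas take integer values, and in each group the sum of their absolute values is less than $2^{\beta-1}$.
\end{enumerate}
Put $r=k+E/m$. Then the $k$ group sums are computed on $Y$ by a ReLU network with $O(mn\phi+r\phi\beta)$ weights and depth $O(r\phi\beta)$.
\end{lemma}

\begin{proof}
\emph{Encoding.} Split each group into rows of $m$ formulas. Complete its last row, if necessary, by formulas of the same shape with zero leaves. The total number $\rho$ of rows satisfies $\rho\le r\le2^{\beta+1}$. By Chebyshev's estimates for the prime counting function, there are distinct primes $p_1,\ldots,p_\rho$ with $2^\beta<p_l\le2^{O(\beta)}$. Let $P$ be their product, so that $\log_2P=O(\rho\beta)$. By (i), all coefficients can be reduced modulo these primes.

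For $i=1,\ldots,m$, define a formula $F_i$ of the common shape by the Chinese remainder theorem. Each of its coefficients is the integer in $[0,P)$ that is congruent modulo $p_l$, for every $l$, to the corresponding coefficient of the $i$th formula in row $l$. Let $\sigma_l$ be the sum of row $l$, and let $Z=\sum_iF_i$. Then
\begin{equation}\label{eq:crt}
Z(\mathbf y)\equiv\sigma_l(\mathbf y)\pmod{p_l},\qquad \mathbf y\in Y.
\end{equation}
Every leaf of $F_i$ is a nonnegative integer at most $M=(n+1)P\ge2$. Induction over the tree gives $F_i\le M^\phi$. So $0\le Z<2^N$ for an integer $N=O(\rho\phi\beta)$.

\emph{Evaluation.} We claim that for every formula $F$ of size $\phi$ with nonnegative coefficients, and every $T>0$, the map
\[
(t,\mathbf y)\mapsto tF(\mathbf y),\qquad (t,\mathbf y)\in[0,T]\times\{0,1\}^n,
\]
is computed with $O(n\phi)$ weights and depth $O(\phi)$. For a leaf $c_0+\sum_ic_iy_i$, use
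\[
c_0t+\sum_ic_i\big(t-T(1-y_i)\big)_+.
\]
For a sum $F'+F''$, add the outputs of the two subnetworks. For a product $F'F''$, feed $tF'(\mathbf y)$ into the subnetwork for $F''$, constructed with a sufficiently large $T$. Each internal node adds $O(1)$ weights and layers, which proves the claim. Taking $t=1$ and treating the $F_i$ in parallel, we compute $Z$ with $O(mn\phi)$ weights and depth $O(\phi)$.

\emph{Decoding.} Extract the binary digits $\zeta_0,\ldots,\zeta_{N-1}$ of $Z$, and consider
\[
X_l=2^{\beta-1}+\sum_{i<N}\zeta_i\,(2^i\bmod p_l),\qquad l=1,\ldots,\rho.
\]
These are affine functions of the digits, with $0\le X_l<(N+1)p_l\le2^{O(\beta)}$. Lemma \ref{lem:pack} with $s=\rho$ computes all of them with $O(N+\rho\beta)$ weights. By (ii), $\sigma_l+2^{\beta-1}$ lies in $[0,p_l)$. Hence \eqref{eq:crt} gives
\[
X_l\bmod p_l=\sigma_l+2^{\beta-1}.
\]
Long division recovers each $\sigma_l$ with $O(\beta)$ weights, and it remains to add the rows of each group. Decoding takes $O(N+\rho\beta+k)=O(r\phi\beta)$ weights and layers in total.
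\end{proof}

\subsection{Formulas for ReLU units}\label{sec:formulas}

\paragraph{Formulas from Boolean circuits.}
We use a classical fact \citep[Chapter 3]{wegener}. The binary digits of the sum of $N$ integers with $N$ digits each, and those of the product of two such integers, are computed by Boolean circuits with fan-in two and depth $O(\log N)$. Signed integers are handled in two's complement notation. The step from $S_u$ to $z_u$ in \eqref{eq:digital} then adds constant depth.

A Boolean circuit of depth $d$ with one output can be unrolled into a complete binary tree of NAND gates of depth $O(d)$, whose leaves are variables, negated variables or constants. Short branches are extended by the identity $v=\mathrm{NAND}(\neg v,\neg v)$. Writing $\neg v=1-v$ and $\mathrm{NAND}(v,v')=1+(-1)\cdot v\cdot v'$, we obtain a formula with integer coefficients and size $2^{O(d)}$. Its shape depends only on $d$.

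This gives formulas of size polynomial in the fan-in and in $b$, which will suffice for part b) of the theorem. For part a) we want a better dependence on the fan-in. We obtain it by splitting a linear form into a few forms that take small values at the relevant points.

\begin{lemma}\label{lem:disc}
Let $Y\subset\{0,1\}^n$ be nonempty, and let $R\ge\sqrt{2n\ln(4|Y|)}$. Let $J$ be a positive integer. Every $\mathbf w\in\mathbb Z^n$ with $\|\mathbf w\|_1<2^J$ can be written as
\[
\mathbf w=\sum_{i=0}^{J-1}2^i\mathbf d_i,\qquad \mathbf d_i\in\{-1,0,1\}^n,
\]
where $|\mathbf d_i\cdot\mathbf y|\le R$ for all $i$ and all $\mathbf y\in Y$.
\end{lemma}

\begin{proof}
Let $\mathbf d$ have independent random signs in the coordinates where $\mathbf w$ is odd, and zeros elsewhere. By Hoeffding's inequality, the probability that $|\mathbf d\cdot\mathbf y|>R$ for some $\mathbf y\in Y$ is at most $2|Y|e^{-R^2/(2n)}\le1/2$. Fix a $\mathbf d$ for which this does not happen; then $-\mathbf d$ has the same property. Comparing coordinates gives
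\[
\|\mathbf w-\mathbf d\|_1+\|\mathbf w+\mathbf d\|_1=2\|\mathbf w\|_1.
\]
We can thus choose $\mathbf d_0=\pm\mathbf d$ so that the integer vector $(\mathbf w-\mathbf d_0)/2$ has norm at most $\|\mathbf w\|_1/2$. Repeat with this vector. After $J$ steps it is zero.
\end{proof}

\begin{lemma}\label{lem:unit}
Suppose that a hidden layer in \eqref{eq:digital} reads only from a set of at most $s\le W$ units or inputs. Let $\mathbf y=\mathbf y(\mathbf j)$ list the binary digits of their values and one extra coordinate equal to $1$. Then the values $z_u$ in this layer are given, for all $\mathbf j\in G$, by formulas in $\mathbf y$ of a common shape and of size at most $\sqrt s\,b^{O(1)}$. All prime factors of their denominators are at most $2^{O(b)}$.
\end{lemma}

\begin{proof}
The vector $\mathbf y$ has at most $sb+1$ coordinates and ranges over a set $Y$ with $|Y|\le2^{\nu b}$. We have $S_u=\mathbf w_u\cdot\mathbf y$, where $\|\mathbf w_u\|_1<2^{2b}$ by \eqref{eq:range}. Lemma \ref{lem:disc} gives an integer $R=O(b\sqrt s)$, independent of $u$, and representations
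\[
S_u=\sum_{i=0}^{2b-1}2^i\Delta_{u,i}(\mathbf y),
\]
in which the linear forms $\Delta_{u,i}$ take values in $\{-R,\ldots,R\}$ on $Y$.

By interpolation at these $2R+1$ points, each binary digit of $\Delta_{u,i}+R$ agrees on $Y$ with a polynomial in $\Delta_{u,i}$ of degree at most $2R$. The same holds for the negation of the digit. The prime factors of the denominators are at most $2R$. Horner's rule writes all these polynomials as formulas of one shape and of size $O(R)$.

For a given $u$, the numbers $\Delta_{u,i}+R$ have $O(b^2)$ digits in total. The number $S_u$ is a sum of their binary shifts and a constant. So each digit of $z_u$ is computed from these digits by a Boolean circuit of depth $O(\log b)$. Convert this circuit into a formula of size $b^{O(1)}$, and substitute the Horner formulas for its leaves, regarding constant leaves as polynomials too. Finally, add the $b$ digits of $z_u$ with their binary weights. The size is $Rb^{O(1)}$, and the shape does not depend on $u$.
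\end{proof}

\subsection{Assembling the networks}\label{sec:assemble}

\paragraph{Fully-connected networks.}
Let $1\le s\le W^{1/4}$. Call a hidden layer \emph{wide} if it has more than $W/s$ units. Since $H_{\ell-1}H_\ell\le W$ for all $\ell$, both neighbors of a wide layer have fewer than $s$ units, and hence are not wide. We compute, in order, the layers that are not wide, ending with the output. Let $\ell$ be such a layer.

If layer $\ell-1$ is not wide, its values are available. Lemma \ref{lem:pack} computes layer $\ell$ with depth $O(sb)$ and with
\[
O(H_{\ell-1}H_\ell/s+H_{\ell-1}+H_\ell b)=O(Wb/s)
\]
weights.

If layer $\ell-1$ is wide, we extract the digits of layer $\ell-2$, which has fewer than $s$ units. For every connection from a unit $v$ of layer $\ell-1$ to a unit $u$ of layer $\ell$, Lemma \ref{lem:unit} provides a formula for $a_{uv}z_v$ in these digits. Group the formulas by $u$, and apply Lemma \ref{lem:batch} with
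\[
n=O(sb),\qquad k<s,\qquad E\le W,\qquad \phi\le\sqrt s\,b^{O(1)},\qquad m=\lceil Ws^{-5/2}\rceil.
\]
Its hypotheses hold with $\beta=O(b)$, by Lemma \ref{lem:unit} and \eqref{eq:range}. We have $m\le2Ws^{-5/2}$ and $r\le2s^{5/2}$, so
\[
mn\phi\le(W/s)\,b^{O(1)},\qquad r\phi\beta\le s^3b^{O(1)}\le(W/s)\,b^{O(1)}.
\]
Adding the biases to the group sums gives all the $S_u$ in layer $\ell$, and from them we obtain the $z_u$.

In either case the step uses at most $(W/s)b^{O(1)}$ weights and $s^3b^{O(1)}$ layers. There are at most $L+1\le b+1$ steps. This proves Theorem \ref{th:compress}a).

\paragraph{Regular networks.}
Let $g\ge1$. Suppose that some hidden layers are declared \emph{light}, and that all their fan-ins are at most $2g$. Call the other hidden layers \emph{heavy}. Any digit of a value $z_v$ is computed from the digits of the inputs and of the heavy units by a Boolean circuit of depth $O(L\log(2gb))$. Only heavy layers up to that of $v$ are involved. By Section \ref{sec:formulas}, all terms $a_{uv}z_v$ therefore have formulas in these digits with integer coefficients, a common shape, and size
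\begin{equation}\label{eq:light}
\phi\le(g\Lambda)^{C_0L},
\end{equation}
where $C_0\ge1$ is a constant.

To choose the light layers, put $\delta_i=(4C_0L)^{-i}$. Among the $L+1$ disjoint intervals $(W^{\delta_{i+1}},W^{\delta_i}]$, $i=0,\ldots,L$, there is one that contains none of the numbers $g_1,\ldots,g_L$ from the definition of regularity. Fix such an $i$, and write $\delta=\delta_i$ and $g=W^{\delta_{i+1}}$. Declare layer $\ell$ light if $g_\ell\le g$. Every heavy unit then has fan-in greater than $W^\delta$, so there are at most $W^{1-\delta}$ heavy units. Moreover, \eqref{eq:light} becomes $\phi\le W^{\delta/4}\Lambda^{C_0L}$.

We compute only the heavy layers and the output, in order. For each of them we apply Lemma \ref{lem:batch} to the incoming terms $a_{uv}z_v$, grouped by $u$. The variables are the digits of the inputs and of the earlier heavy units, and the parameters are
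\[
n=O(W^{1-\delta}b),\qquad k\le W^{1-\delta},\qquad E\le W,\qquad m=\lceil W^{\delta/2}\rceil,\qquad \beta=O(Lb).
\]
Thus $mn=O(W^{1-\delta/2}b)$ and $r\le2W^{1-\delta/2}$. Summing over at most $L+1$ layers, we get at most $W^{1-\delta/4}\Lambda^{O(L)}$ weights. Since $\delta/4\ge(16C_0L)^{-L}$, this proves Theorem \ref{th:compress}b).

\section{Proof of Theorem \ref{th:limits}}\label{sec:limits}

\paragraph{Shallow approximation of Lipschitz functions.}
Let $f$ be Lipschitz. After adding a constant, we may assume that $0\le f\le M$. Take any $q\ge1$ and the corresponding grid $G$. Extract the $\nu(q+1)$ binary digits of $\mathbf j\in G$ and divide them into two nearly equal parts. Each part has $O(2^{\nu q/2})$ possible values. The indicator of a given value is one ReLU unit, namely the positive part of one minus the Hamming distance to it. Denote the indicators for the two parts by $e_i$ and $e'_k$. Let $T_{ik}=f(2^{-q}\mathbf j)$ if the pair $(i,k)$ describes $\mathbf j\in G$, and let $T_{ik}=0$ otherwise. Then
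\[
f(2^{-q}\mathbf j)=\sum_k\Big(\sum_iT_{ik}e_i-M(1-e'_k)\Big)_+.
\]
The construction of Lemma \ref{lem:median} now approximates $f$ uniformly within $O(2^{-q})$. It fits into a rectangular network of width $O(2^{\nu q/2})$ and depth $O(q)$, which has $O(q2^{\nu q})$ weights. All coefficients used are at most $2^{O(q)}$ in absolute value. Hence all unit values are at most $2^{O(q^2)}$ in absolute value, and so are the biases needed to implement units without activation. These networks form a moderate sequence with rate $1/\nu$.

\paragraph{A Lipschitz function that admits no larger gain.}
We use the bound $O(WL\ln W)$ of \citet{bhlm} for the VC dimension of a ReLU architecture with $W$ weights, depth $L$ and thresholded output. There are $2^{O(W\ln W)}$ architectures with at most $W$ weights, if empty layers are disregarded. By Sauer's lemma, all networks with $WL\le V$ together realize at most $2^{O(V\ln^2N)}$ sign patterns on any $N\ge V$ points.

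Choose disjoint cubes $Q_i\subset[0,1]^\nu$ with sides of order $i^{-2}$. For large $i$, place in $Q_i$ a family of $N_i\asymp(2^i/i^2)^\nu$ disjoint balls of radius $2^{-i}$. The networks with $WL\le N_i/i^3$ realize at most $2^{O(N_i/i)}$ sign patterns at the centers. So for large $i$ some pattern is not realized. On the ball with center $\mathbf c$, put $f(\mathbf x)=\pm(2^{-i}-|\mathbf x-\mathbf c|)$ according to this pattern, and put $f=0$ outside all the balls.

The function $f$ is Lipschitz, and for large $i$ every network with $WL\le N_i/i^3$ has error at least $2^{-i}$. Taking the least admissible $i$, we see that the error is at least $(WL)^{-1/\nu-o(1)}$. For $L\le W^\alpha$, this is at least $W^{-(1+\alpha)/\nu-o(1)}$. Together with the preceding paragraph, this proves part a).

\paragraph{Unrestricted weights.}
The argument for part b) is a dimension count in the spirit of \citet{sontag}. We take $f$ to depend only on $x_1$. By restricting networks to the first coordinate axis, we may then assume that $\nu=1$.

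Fix $N$ and an architecture with fewer than $N$ weights, and let $\theta$ denote its weight vector. Consider the tuples $(\theta,t_1,\ldots,t_N)$ for which every $t_k$ is a boundary point of $\{t\in\mathbb R:\Phi_\theta(t)>0\}$. They form a semialgebraic set with finite fibers over $\theta$. This set has dimension less than $N$, and so does its projection to $(t_1,\ldots,t_N)$ \citep[Chapter 2]{bcr}. The projection is therefore nowhere dense in $\mathbb R^N$. There are only finitely many such architectures. Consequently, every open interval contains disjoint nondegenerate closed intervals $I_1,\ldots,I_N$ such that no network with fewer than $N$ weights changes sign in all of them.

Choose such intervals inside $(2^{-i},2^{1-i})$, with $N=2^i$, for each $i\ge1$. Let $f_i$ be a continuous piecewise linear function supported in $(2^{-i},2^{1-i})$, with $O(2^i)$ breakpoints and $\|f_i\|_\infty=2^{-ip}$. We require it to equal $-2^{-ip}$ at the left end and $2^{-ip}$ at the right end of every $I_k$. The function $f=\sum_if_i$ is continuous. Its $i$th partial sum is a network with one hidden layer and $O(2^i)$ weights, and has error $2^{-(i+1)p}$. So $f$ is approximated at rate $p$ with one hidden layer.

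On the other hand, a network with error less than $2^{-ip}$ changes sign in all the intervals chosen for $f_i$, and so has at least $2^i$ weights. No rate greater than $p$ is possible. This proves part b).

\end{document}
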